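# Adaptive function estimation without the logarithm in pure-state quantum white noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Gaussian white noise, not knowing the best wavelet terms, knots or bandwidth costs at least a logarithmic factor in risk. We study these problems in quantum Gaussian white noise. There the signal is the amplitude of a coherent state, the statistician chooses the measurement, and classical white noise is the outcome of one particular choice. For pure states, ideal measurements and squared-error loss, the logarithm can be removed.

For any nested function classes whose $k$th member has pseudo-dimension at most $Dk$, one measurement has risk at most an absolute constant times $\inf_k\{\text{squared approximation error}+Dk\epsilon^2\}$, at every square-integrable signal. This covers free-knot splines and rational functions. A second oracle inequality shows that adaptation at a point, over a bounded range of Hölder exponents, costs only a constant. In the scalar problem of Donoho and Johnstone the logarithm returns at positive temperature, and we find its exact coefficient. For uniform loss over Hölder classes it persists even for pure states.

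*Keywords:* adaptive estimation; coherent states; free-knot splines; minimax estimation; oracle inequality; photon counting

## 1. Introduction

Let a function $f$ be observed in white noise,

$$Y(\mathrm dx)=f(x)\,\mathrm dx+\epsilon W(\mathrm dx). \tag{1.1}$$

An estimator that does not know which coefficients of $f$ are large, or how smooth $f$ is near a point, loses a logarithmic factor against one that does. Donoho and Johnstone (1996) traced both losses to a scalar fact, which they called Phenomenon [LOG]. If $Y\sim N(\theta,1)$ and $0<p<2$, then

$$\inf_{\hat\theta}\sup_\theta\frac{\mathrm E(\hat\theta-\theta)^2}{\delta+|\theta|^p}\sim\{2\log(1/\delta)\}^{1-p/2},\qquad \delta\to0. \tag{1.2}$$

We ask whether this logarithm belongs to the noise or to the way the signal is recorded. The question has a precise meaning in optics. An ideal laser field with amplitude $f$ is a coherent quantum state. The standard detector turns it into exactly the data (1.1), but other detectors are possible.

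A scalar example shows what is at stake. Let $\phi$ be the standard normal density and $\psi_\theta=\sqrt{\phi(\cdot-\theta)}$. The risk of $\hat\theta$ equals $\|(G-\theta)\psi_\theta\|^2$, where $G$ is multiplication by $\hat\theta(y)$ on $L^2(\mathbb R)$. The quantum problem has the same risk formula, but admits every self-adjoint $G$. Put $\chi_0=\sqrt\phi$ and $\chi_1=y\sqrt\phi$, and take

$$Gu=yu-\langle\chi_1,u\rangle\chi_0-\langle\chi_0,u\rangle\chi_1. \tag{1.3}$$

We check in Section 5 that this rule has risk

$$1+(5\theta^2/4-1)\mathrm e^{-\theta^2/4}\le 2.51\min(\theta^2,1). \tag{1.4}$$

The risk is bounded and vanishes at zero. No function of $Y$ has both properties.

Our main results carry this effect to problems with no coordinate structure. They assume a pure state, ideal measurements and squared-error loss. Theorem 3 says that, over nested nonlinear models, estimation costs a constant times the noise variance per unit of pseudo-dimension. No boundedness or compactness is needed. Theorem 4 says that the best bias–variance balance in an ordered family of linear estimators, with bias measured by its monotone envelope, is attainable within an absolute constant.

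The classical lower bounds are of course unaffected. Once the data (1.1) have been recorded, the logarithm must be paid.

Section 2 states the results and relates them to earlier work. Sections 3 and 4 treat the scalar problem, Section 5 sequence space, and Sections 6–8 global, pointwise and uniform risk.

## 2. Outline of results

The letter $A$ denotes a positive constant that may change from line to line. It is absolute unless a dependence is indicated.

### 2.1. The model

Let $H$ be a separable complex Hilbert space, with inner product linear in its second argument. The coherent vector with amplitude $u\in H$ is the unit vector

$$\Omega(u)=\mathrm e^{-\|u\|^2/2}\bigoplus_{n\ge0}u^{\otimes n}/\sqrt{n!}$$

in the symmetric Fock space over $H$. The index $n$ is the photon number. A *beam carrying $f$ at level $\epsilon$* is the pure state $\Omega(f/2\epsilon)$.

A *measurement* is a positive operator-valued measure $M$. Its outcome has law $\langle\Omega,M(\cdot)\Omega\rangle$ in the pure state $\Omega$, and law $\operatorname{tr}\{\rho M(\cdot)\}$ in a mixed state $\rho$. An estimator is the outcome of a measurement. We write

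$$R^*(F,\epsilon)=\inf_M\sup_{f\in F}\mathrm E\|\hat f-f\|^2.$$

For $H=\mathbb C$, Fock space is $L^2(\mathbb R)$, the $n$-photon state is the Hermite function $\chi_n$, and $\Omega(\theta/2)=\psi_\theta$ for real $\theta$.

Our lower bounds hold for all measurements. Apart from Theorem 2 and one state preparation in Corollary 3, the upper bounds use only the four standard operations below (Helstrom 1976; Parthasarathy 1992). Each may be chosen in the light of earlier outcomes.

- **[Q1]** *Splitting.* A beam at level $\epsilon$ can be divided into independent beams carrying $f$ at levels $\epsilon/\sqrt{w_i}$, provided the weights satisfy $\sum w_i\le1$.
- **[Q2]** *Subtraction.* For known $g$, a beam carrying $f$ can be turned into one carrying $f-g$ at the same level.
- **[Q3]** *Counting.* If $H=L^2(\mu)$, a beam can be turned into a Poisson process with intensity $|f|^2\mathrm d\mu/4\epsilon^2$. Alternatively, given operators $E_j\ge0$ on $H$ with $\sum E_j\le I$, it can be turned into independent Poisson counts with means $\langle f,E_jf\rangle/4\epsilon^2$.
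- **[Q4]** *Linear detection.* Homodyne detection gives $\operatorname{Re}f$ in white noise of level $\epsilon$. Heterodyne detection gives $Y(u)=\operatorname{Re}\langle u,f\rangle+\sqrt2\,\epsilon W(u)$, where $W$ is white noise on $H$ viewed as a real space.

The last two operations use up the beam. The second form of [Q3] comes from lifting $u\mapsto\bigoplus_jE_j^{1/2}u$, completed to an isometry, to Fock space and counting photons in each summand.

Butucea *et al.* (2018) obtained this model as the limit of repeated pure states. They found the classical estimation rates over Sobolev classes, but a parametric rate for testing. Lahiry and Nussbaum (2022) obtained sharp Pinsker-type results for pure states. Work on adaptation in quantum tomography, such as Butucea *et al.* (2007) and Alquier *et al.* (2013), takes homodyne data as given.

### 2.2. The scalar problem

Fix a temperature $\tau\ge0$, and put $q=\mathrm e^{-1/\tau}$ and $\bar n=q/(1-q)$. For real $\theta$, let $\rho_\theta$ be the mixture of the states $\Omega(\theta/2+\xi)$, where $\xi$ is circular complex Gaussian with $\mathrm E|\xi|^2=\bar n$. Then $\rho_0$ has eigenvectors $\chi_n$ and eigenvalues $(1-q)q^n$. The pure model is the case $\tau=0$.

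Let $L^p_\tau(\delta)$ be the infimum of those $L$ for which some measurement has risk at most $L(\delta+|\theta|^p)$ at every real $\theta$.

**Theorem 1** *Fix $0<p<2$ and $\tau_0<\infty$, and put $\nu=\tau\log(1/\delta)$. Uniformly in $0\le\tau\le\tau_0$ and $0<\delta\le1$,*

$$L^p_\tau(\delta)\asymp(1+\nu)^{1-p/2},\qquad\text{and}\qquad L^p_\tau(\delta)\sim(4\nu)^{1-p/2}\quad\text{as }\nu\to\infty.$$

Homodyne detection gives $N(\theta,\sigma^2)$ with $\sigma^2=\coth(1/2\tau)$. By (1.2), its logarithm has coefficient $2\sigma^2$, whereas the optimal coefficient is $4\tau$. The two are equivalent as $\tau\to\infty$. As $\tau\to0$ the noise variance tends to one, but the optimal coefficient tends to zero. For visible light at room temperature, $\tau$ is about $0.01$.

The mechanism is familiar in optical communication. Kennedy (1973) and Dolinar (1973) test between coherent states by subtracting one of them and counting photons. Pierce (1978) showed that thermal noise limits the information carried per counted photon. Tsang *et al.* (2016) exploit counting in nearly empty modes for imaging, and Girotti *et al.* (2024) study related measurements in parametric models. We borrow the device of subtracting and counting from this literature.

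From now on $\tau=0$.

### 2.3. Sequence space

Let $H=\ell^2$ and let the signal $\theta$ be real. Write $\ell^p(C)=\{\theta:\sum_{i=1}^\infty|\theta_i|^p\le C^p\}$.

**Theorem 2** *One measurement satisfies, for every real $\theta\in\ell^2$,*

$$\mathrm E\|\hat\theta-\theta\|^2\le2.51\sum_i\min(\theta_i^2,\epsilon^2). \tag{2.1}$$

*If $\Theta$ is a set of real sequences in $\ell^2$ that is closed under shrinking coordinates towards zero, then $R^*(\Theta,\epsilon)\ge\frac18\sup_\Theta\sum_i\min(\theta_i^2,\epsilon^2)$. For $0<p<2$ we have $0<L^p_0(0)\le2.51$ and*

$$R^*(\ell^p(C),\epsilon)\sim L_0^p(0)\,C^p\epsilon^{2-p},\qquad C/\epsilon\to\infty. \tag{2.2}$$

The classical counterpart of (2.1) in $n$ coordinates has the factor $2\log n+1$, which is asymptotically sharp (Donoho and Johnstone 1994). Relation (2.2) corresponds to Theorem 4 of Donoho and Johnstone (1996), with a finite constant in place of the logarithm and with infinitely many coordinates.

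### 2.4. Function space

Spatially adaptive approximation uses families, such as splines with free knots, that are not unions of coordinate subspaces. Passing through a wavelet basis can itself cost a logarithm, so Theorem 2 does not suffice for them.

The *pseudo-dimension* of a class of real functions is the largest $n$ for which there are points $x_i$ and levels $t_i$ such that $(1\{u(x_i)>t_i\})_{i\le n}$ takes all $2^n$ values as $u$ ranges over the class. For a complex class we take the larger of the pseudo-dimensions of its real parts and its imaginary parts.

Let $H=L^2(\mu)$ be separable, with $\mu$ a $\sigma$-finite measure. Given classes $\mathcal G_k$ of square-integrable functions, put $e_k(f)=\inf_{g\in\mathcal G_k}\|f-g\|$.

**Theorem 3** *Let $\mathcal G_1\subset\mathcal G_2\subset\cdots$ be non-empty, and let $\mathcal G_k$ have pseudo-dimension at most $Dk$, where $D\ge1$. There is a measurement, built from [Q1]–[Q4], such that for every $f\in L^2(\mu)$*

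$$\mathrm E\|\hat f-f\|^2\le A\,\mathcal R(f,\epsilon),\qquad \mathcal R(f,\epsilon)=\inf_{k\ge1}\{e_k(f)^2+Dk\epsilon^2\}. \tag{2.3}$$

*The constant $A$ is absolute.*

In model (1.1), the price of a class is governed by its local metric entropy (Birgé 1983), and (2.3) is false. With $n$ samples of unit variance, the minimax total squared error over step functions with $k\ge3$ pieces has order $k\log(\mathrm en/k)$ (Gao *et al.* 2020). In continuous time the minimax risk is infinite already for three pieces. This follows from Fano's lemma, since the class contains infinitely many orthogonal functions of any given norm.

Now let $\mu$ be Lebesgue measure on $[-1/2,1/2]$. Take $\mathcal G_k$ to be one of the following:

- the real piecewise polynomials of degree less than $s$ on $k$ freely chosen intervals;
- the real rational functions of degree at most $k$ with no pole in the interval.

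For $m>0$ and $p=2/(2m+1)$, let $A^m_p(C)$ be the set of real $f$ with $\sum_k\{k^me_k(f)\}^p/k\le C^p$. Donoho and Johnstone (1996, Section 2.4.2) use these balls to define spatial adaptation.

**Corollary 1** *Inequality (2.3) holds with $D=2s$ for the piecewise polynomials and with $D=3$ for the rational functions. In each case, for all $m>0$ and $C\ge\epsilon$, the maximum risk of $\hat f$ over $A_p^m(C)$ and the minimax risk both have order $C^p\epsilon^{2-p}$. The implied constants depend only on $m$ and $D$.*

The accuracy of $\hat f$ can also be certified, which is impossible in this generality for Gaussian data (Li 1989). The argument uses the same feature of the model as the fast testing rate of Butucea *et al.* (2018).

**Corollary 2** *Under the assumptions of Theorem 3, for each $0<\gamma<1$ there is a measurement producing a ball that contains $f$ with probability at least $1-\gamma$, for every $f\in L^2(\mu)$. Its expected squared radius is at most $A\{\mathcal R(f,\epsilon)+\epsilon^2\log(1/\gamma)\}$.*

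Theorem 3 also applies to tomography from repeated copies.

**Corollary 3** *Suppose in addition that each $\mathcal G_k$ is closed under multiplication by constants of modulus one. There is a measurement on $n$ copies of an unknown unit vector $\psi\in L^2(\mu)$ that yields a unit vector $\hat\psi$ with*

$$\mathrm E\{1-|\langle\hat\psi,\psi\rangle|^2\}\le A\inf_k\{e_k(\psi)^2+Dk/n\}.$$

We make no claim that the estimator of Theorem 3 can be computed efficiently.

### 2.5. Adaptation at a point

Let $k_1,k_2,\ldots$ be non-zero kernels in $H$ with non-decreasing norms. If the sequence is infinite, suppose that the norms tend to infinity. Each $\langle k_i,f\rangle$ is regarded as an approximation to a target $T$.

**Theorem 4** *There is a measurement, built from [Q1], [Q3] and [Q4] and depending only on the kernels and $\epsilon$, such that for all $f\in H$ and $T\in\mathbb C$*

$$\mathrm E|\hat T-T|^2\le A\inf_i\Big\{\sup_{l\ge i}|\langle k_l,f\rangle-T|^2+\epsilon^2\|k_i\|^2\Big\}. \tag{2.4}$$

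*The constant $A$ is absolute.*

No orthogonality of the kernels is assumed. Let $\Lambda(\alpha,C)$ be the class of real functions on $[-1/2,1/2]$ whose derivative of order $\lceil\alpha\rceil-1$ is Hölder with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $C$. Put $r=2\alpha/(2\alpha+1)$.

**Corollary 4** *Fix $\alpha_0<\infty$. One measurement satisfies*

$$\sup_{\Lambda(\alpha,C)}\mathrm E|\hat T-f(0)|^2\le A(\alpha_0)\,C^{2(1-r)}\epsilon^{2r}$$

*for all $0<\alpha\le\alpha_0$ and $C\ge\epsilon$. Even when $\alpha$ and $C$ are known, every measurement has maximum risk at least $c(\alpha)C^{2(1-r)}\epsilon^{2r}$, where $c(\alpha)>0$.*

Thus the rate for known smoothness is the classical one, and what disappears is the cost of adaptation. In model (1.1) that cost is $\{\log(1/\epsilon)\}^r$ (Lepskii 1991; Brown and Low 1996; Donoho and Johnstone 1996). Sharp constants were found by Lepski and Spokoiny (1997) and Klemelä and Tsybakov (2001), and a theory for convex classes by Cai and Low (2005).

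### 2.6. A logarithm that survives

For uniform loss, no measurement improves on the classical rate of Stone (1982).

**Theorem 5** *Fix $\alpha,C>0$. There is $c>0$ such that, for all small $\epsilon$, every measurement has*

$$\sup_{\Lambda(\alpha,C)}\mathrm E\|\hat f-f\|_\infty^2\ge c\{\epsilon^2\log(1/\epsilon)\}^r.$$

## 3. Upper bound on $L^p_\tau(\delta)$

Fix $0<\gamma<1/2$. In this section, $A_\gamma$ depends only on $\gamma$ and $\tau_0$. Split the beam with weights $1-\gamma$ and $\gamma$. Count photons in the first part and apply homodyne detection to the second. Given $\xi$, the outcomes are independent, with

$$N\sim\text{Poisson}\{(1-\gamma)|\theta/2+\xi|^2\},\qquad Y\sim N(\theta+2\operatorname{Re}\xi,\,1/\gamma).$$

Since $\operatorname{var}|a+\xi|^2=2a^2\bar n+\bar n^2$ for real $a$,

$$\mathrm EN=(1-\gamma)(\theta^2/4+\bar n),\qquad \operatorname{var}N\le(1+2\bar n)\,\mathrm EN. \tag{3.1}$$

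Put $m=\lfloor\nu\rfloor+1$ and $\hat\theta=Y1\{N\ge m\}$. The risk is

$$\theta^2\,\mathrm P(N<m)+\mathrm E\{(Y-\theta)^2;\,N\ge m\}. \tag{3.2}$$

Let $t=2\sqrt m/(1-\gamma)$. For $|\theta|\le t$, the first term is at most $t^{2-p}|\theta|^p$. For $|\theta|>t$ we have $m\le(1-\gamma)\mathrm EN$. Chebyshev's inequality and (3.1) then bound the first term by $A_\gamma\le A_\gamma|\theta|^p$.

For the second term, use

$$(1-\gamma)|\theta/2+\xi|^2\le(1-\gamma^2)|\xi|^2+\theta^2/4\gamma.$$

Given $\xi$, the count $N$ is stochastically smaller than a sum of two Poisson variables with these means. The sum reaches $m$ only if the first variable reaches $m$ or the second is non-zero. Apply Markov's inequality to $q^{-1}$ raised to the power of the first variable. As $q^{-1}-1=1/\bar n$,

$$\mathrm P(N\ge m\mid\xi)\le q^m\exp\{(1-\gamma^2)|\xi|^2/\bar n\}+\theta^2/4\gamma.$$

The first summand is absent when $\tau=0$.

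Now $q^m\le\delta$, the variable $|\xi|^2/\bar n$ is standard exponential, and $\mathrm E\{(Y-\theta)^2\mid\xi\}\le4|\xi|^2+1/\gamma$. Hence the second term of (3.2) is at most $A_\gamma(\delta+\theta^2)$. It is also at most $\mathrm E(Y-\theta)^2\le A_\gamma$. Since $\min(\theta^2,1)\le|\theta|^p$, we obtain

$$L^p_\tau(\delta)\le\{4(\nu+1)/(1-\gamma)^2\}^{1-p/2}+A_\gamma.$$

Taking $\gamma=1/4$ gives the first upper bound in Theorem 1. Letting $\nu\to\infty$ and then $\gamma\to0$ gives the second.

## 4. Lower bound on $L^p_\tau(\delta)$

The usual two-point and hypercube bounds carry over to the pure model. The proof is in the Appendix.

**Lemma 1** *If $\|f-g\|\le\epsilon$, any estimator of a functional $T$ has average risk at least $|T(f)-T(g)|^2/8$ over $\{f,g\}$. If $u_1,\ldots,u_k$ are orthogonal with norms at most $\epsilon$, and $F$ contains all their subset sums, then $R^*(F,\epsilon)\ge\frac18\sum\|u_i\|^2$.*

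The state $\rho_\theta$ arises from the pure state by a random displacement that does not depend on $\theta$. So Lemma 1, applied to $\theta\in\{0,1\}$, gives $L_\tau^p(\delta)\ge1/16$ for $0\le\delta\le1$. This settles the case of bounded $\nu$.

Let $\nu\to\infty$, so that $\delta\to0$. Fix $0<\gamma<1/2$ and put $t=2\sqrt{(1-2\gamma)\nu}$. Suppose that a measurement has risk at most $L(\delta+|\theta|^p)$. We may assume $L\le t^2$, since otherwise the desired bound already holds. Let $E$ be the operator assigned to the event $\{|\hat\theta|>\gamma t\}$. Markov's inequality at $\theta=0$ gives $\operatorname{tr}(\rho_0E)\le\delta/\gamma^2$.

Let $\Pi$ be the projection onto photon numbers at most $(1-\gamma)\nu$. The eigenvalues of $\rho_0$ show that $\rho_0\ge(1-q)\delta^{1-\gamma}\Pi$. Therefore

$$\operatorname{tr}(\Pi E)\le\frac{\delta^\gamma}{(1-q)\gamma^2}\to0.$$

Under $\rho_t$ the photon number has mean $(1-2\gamma)\nu+\bar n$ and variance $O(\nu)$, by the calculation leading to (3.1). Hence $\operatorname{tr}\{\rho_t(I-\Pi)\}\to0$. In Hilbert–Schmidt norm,

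$$\{\operatorname{tr}(\rho_tE)\}^{1/2}=\|E^{1/2}\rho_t^{1/2}\|_2\le\|E^{1/2}\Pi\|_2+\|(I-\Pi)\rho_t^{1/2}\|_2\to0.$$

The risk at $t$ is thus at least $(1-\gamma)^2t^2\{1-o(1)\}$, and so $L\ge(1-\gamma)^2t^{2-p}\{1-o(1)\}$. Letting $\gamma\to0$ completes the proof of Theorem 1. □

## 5. Sequence space

We first verify (1.4). The operator (1.3) is a bounded symmetric perturbation of multiplication by $y$. It is therefore self-adjoint, and its spectral measure is a measurement.

Put $a=\theta/2$, so that $\chi_0\psi_\theta=\mathrm e^{-a^2/2}\phi(\cdot-a)$. The coordinates of $\psi_\theta$ along $(\chi_0,\chi_1)$ are $\mathrm e^{-a^2/2}(1,a)$. Those of the unit vector $(y-\theta)\psi_\theta$ are $\mathrm e^{-a^2/2}(-a,1-a^2)$. Thus

$$\|(G-\theta)\psi_\theta\|^2=1-2\mathrm e^{-a^2}(1-2a^2)+\mathrm e^{-a^2}(1+a^2)=1+(5a^2-1)\mathrm e^{-a^2}.$$

This is at most $6a^2=1.5\,\theta^2$, and its maximum is $1+5\mathrm e^{-6/5}<2.51$.

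A coherent state factorizes over orthogonal coordinates. Measuring $\epsilon G$ in every coordinate therefore gives (2.1). Also, (1.4) gives $L^p_0(0)\le2.51$, and Section 4 gives positivity. The lower bound for $\Theta$ is Lemma 1 with edge lengths $\min(|\theta_i|,\epsilon)$.

For (2.2), take $\epsilon=1$. Using a nearly optimal scalar rule in every coordinate gives the upper bound.

For the lower bound, fix $0<L<L^p_0(0)$. We claim that some finitely supported prior $\pi$ has Bayes risk $B>L\,\mathrm E_\pi|\theta|^p$. Suppose not. Risk functions form a convex set, so the minimax theorem for finite parameter sets applies. For every finite set and every $\eta>0$, it gives a measurement with risk at most $L|\theta|^p+\eta$ on that set.

Measurements with values in $[-\infty,\infty]$ correspond to unital positive maps from $C[-\infty,\infty]$ to bounded operators. These maps form a compact set under pointwise weak operator convergence, and the risk at each $\theta$ is lower semicontinuous on this set. A cluster point thus has risk at most $L|\theta|^p$ everywhere, and in particular has finite outcomes. This contradicts $L<L_0^p(0)$ and proves the claim.

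Draw the first $n=\lfloor(1-\gamma)C^p/\mathrm E_\pi|\theta|^p\rfloor$ coordinates independently from $\pi$, and set the rest to zero. For estimating one coordinate, the others form an auxiliary system whose state does not depend on it. So every joint measurement has Bayes risk at least $nB$.

We may confine the estimates to the convex hull of the support of $\pi$, which makes the loss $O(n)$. By the law of large numbers, $\theta\in\ell^p(C)$ with probability tending to one. Hence

$$R^*(\ell^p(C),1)\ge n\{B-o(1)\}\ge(1-\gamma)LC^p\{1-o(1)\}.$$

Letting $\gamma\to0$ and $L\uparrow L_0^p(0)$ proves Theorem 2. □

## 6. Spatial adaptation: global risk

The estimator repeatedly subtracts its current fit and counts the photons that remain. These fall where the residual has its energy, and we use them to construct an envelope for the residual. Under an envelope, pseudo-dimension controls entropy at any fixed relative accuracy. Each round needs only a fixed relative accuracy, so no logarithm appears.

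We use two standard facts about a countable real class $\mathcal U$ of pseudo-dimension at most $V$, where $V\ge1$ (Haussler 1995; van der Vaart and Wellner 1996, Sections 2.6 and 2.14).

- **[V1]** For a fixed function $b$, the sets $\{u>b\}$, $u\in\mathcal U$, have Vapnik–Chervonenkis (VC) dimension at most $V$. So do the sets $\{u<b\}$. Unions or intersections of four sets from such families have VC dimension at most $AV$. Over a family of that dimension, the empirical law of $N$ independent draws from $P$ satisfies $\mathrm E\sup|P_N-P|\le A\sqrt{V/N}$.
- **[V2]** If $|u|\le b$ for all $u\in\mathcal U$, with $b\in L^2(\mu)$, then for $0<\zeta\le1$ the class has a $\zeta\|b\|$-net of log-cardinality at most $AV\log(2/\zeta)$.

The usual form of [V2] concerns probability measures. Ours follows on dividing by $b$ and using the measure $b^2\mathrm d\mu/\|b\|^2$. It is immediate from the definition that pseudo-dimension is not increased by such a division, by subtracting a fixed function, or by clipping to $[-b,b]$.

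We also need the usual bound for least squares over a finite set, proved in the Appendix.

**Lemma 2** *Let $Y(u)=\operatorname{Re}\langle u,h\rangle+sW(u)$ with $0<s\le1$. Let $\hat h$ minimize $\|v\|^2-2Y(v)$ over a finite set $\mathcal N$. Then*

$$\mathrm E\|\hat h-h\|^2\le3\min_{v\in\mathcal N}\|v-h\|^2+16\log|\mathcal N|.$$

### 6.1. One round

**Lemma 3** *Let $\mathcal H_1\subset\mathcal H_2\subset\cdots$ be countable non-empty classes in $L^2(\mu)$, where $\mathcal H_k$ has pseudo-dimension at most $Dk$. From a beam carrying an arbitrary $h$ at level $\sigma$, one can obtain $\hat h$ with*

$$\mathrm E\|\hat h-h\|^2\le\tfrac14\|h\|^2+A\inf_k\{\operatorname{dist}(h,\mathcal H_k)^2+Dk\sigma^2\}. \tag{6.1}$$

***Proof.*** Rescale so that $8\sigma^2=1$, and put $\lambda=\|h\|^2$. We shall choose absolute constants $\eta\in(0,1)$ and then $c\in(0,1)$, both small. Write $[u]=\max(|\operatorname{Re}u|,|\operatorname{Im}u|)$, so that $[u]\le|u|\le\sqrt2\,[u]$.

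*Construction.* Split the beam in half and count photons in the first half. This gives $N\sim\text{Poisson}(\lambda)$ points. Given $N$, they are independent with law $\mathrm dP=|h|^2\mathrm d\mu/\lambda$. Let $P_N$ be their empirical law, and put

$$K=\lfloor cN/D\rfloor,\qquad\mathcal U=\{u\in\mathcal H_K:\|u\|^2\le8N\}.$$

If $K=0$ or $\mathcal U$ is empty, set $\mathcal N=\{0\}$. Otherwise define

$$S(v,u)=\{x:\eta[v](x)>[u](x)\},$$

and let $\hat u$ be the first element of $\mathcal U$, in a fixed enumeration, that minimizes

$$\max_{v\in\mathcal U}P_N\{S(v,u)\}. \tag{6.2}$$

The criterion takes finitely many values, so a minimizer exists. This selection rule is in the spirit of Yatracos (1985) and Baraud *et al.* (2017), but it is asked only to supply an envelope.

Put $b=[\hat u]/\eta$, so that $\|b\|^2\le8N/\eta^2$. For $u\in\mathcal U$, form $\bar u$ by clipping the real and imaginary parts of $u$ to $[-b,b]$. Apply [V2] to each part, with $\zeta=\eta^2/6$. This gives an $\eta\sqrt N$-net of $\{\bar u:u\in\mathcal U\}$. Add the zero function to it and call the result $\mathcal N$. In all cases,

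$$\log|\mathcal N|\le A_\eta DK\le A_\eta cN.$$

Apply heterodyne detection to the second half of the beam. Its noise level is $2\sigma\le1$, and its outcome is independent of $\mathcal N$. Let $\hat h$ be the least-squares estimate over $\mathcal N$. By Lemma 2,

$$\mathrm E\|\hat h-h\|^2\le3\,\mathrm E\operatorname{dist}(h,\mathcal N)^2+A_\eta c\lambda. \tag{6.3}$$

Since $0\in\mathcal N$, this is at most $4\lambda$ when $c$ is small.

*Reduction.* Fix $k$. If $\operatorname{dist}(h,\mathcal H_k)^2\ge\eta^2\lambda$ or $Dk>c\lambda/2$, the bound $4\lambda$ already gives (6.1) for this $k$. We may therefore assume that $Dk\le c\lambda/2$, and fix $u^*\in\mathcal H_k$ with

$$\|u^*-h\|^2\le\eta^2\lambda.$$

The event $\mathcal E=\{\lambda/2\le N\le2\lambda\}$ fails with probability at most $4/\lambda\le2c$. On $\mathcal E$ we have $K\ge k$ and $\|u^*\|^2\le4\lambda\le8N$. So $u^*\in\mathcal U$.

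*The envelope.* Condition on a value of $N$ in $\mathcal E$, which makes $\mathcal U$ non-random. Let $\Delta$ be the supremum of $|P_N-P|$ over the sets $S(v,u^*)$ and $S(u^*,v)$, $v\in\mathcal U$. Because $u^*$ is fixed, these are respectively unions and intersections of four sets of the kind in [V1]. Hence

$$\mathrm E(\Delta\mid N)\le A\sqrt{DK/N}\le A\sqrt c. \tag{6.4}$$

Every $v\in\mathcal U$ has $\|v\|^2\le16\lambda$, and $|u^*|^2\le2\eta^2|v|^2$ on $S(v,u^*)$. It follows that

$$\lambda P\{S(v,u^*)\}\le2\|h-u^*\|^2+2\int_{S(v,u^*)}|u^*|^2\,\mathrm d\mu\le66\eta^2\lambda.$$

So the criterion (6.2) is at most $66\eta^2+\Delta$ at $u^*$, and hence also at $\hat u$. Taking $v=u^*$ in the criterion at $\hat u$ gives

$$P\{S(u^*,\hat u)\}\le66\eta^2+2\Delta. \tag{6.5}$$

Outside $S(u^*,\hat u)$ we have $[u^*]\le b$, so clipping leaves $u^*$ unchanged there. Inside it, $|u^*-\bar u^*|\le|u^*|$. By (6.5),

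$$\|u^*-\bar u^*\|^2\le2\eta^2\lambda+2\lambda(66\eta^2+2\Delta).$$

The net has squared radius at most $2\eta^2\lambda$. The triangle inequality now gives $\operatorname{dist}(h,\mathcal N)^2\le A(\eta^2+\Delta)\lambda$ on $\mathcal E$.

*Conclusion.* Outside $\mathcal E$, use $\operatorname{dist}(h,\mathcal N)^2\le\lambda$. From (6.3) and (6.4),

$$\mathrm E\|\hat h-h\|^2\le(A\eta^2+A\sqrt c+6c+A_\eta c)\,\lambda.$$

Choose $\eta$ and then $c$ so that the bracket is at most $1/4$. □

### 6.2. Proof of Theorem 3

Replace the $\mathcal G_k$ by nested countable dense subclasses. This does not change $e_k(f)$.

Use half of the beam to obtain a total count $N_0\sim\text{Poisson}(\|f\|^2/8\epsilon^2)$. Let $J\ge1$ be the least integer with $4^J\ge N_0+1$. A Poisson variable with mean $\lambda$ satisfies $\lambda\,\mathrm E(N+1)^{-1}\le1$, so

$$\|f\|^2\,\mathrm E4^{-J}\le8\epsilon^2\le8\mathcal R(f,\epsilon). \tag{6.6}$$

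From the other half, form beams at levels $\sigma_j$ with $\sigma_j^2=2^{j+1}\epsilon^2$, for $j=1,\ldots,J$. This is allowed because their weights $2^{-j-1}$ sum to less than $1/2$.

Start with $g_J=0$. For $j=J,\ldots,1$, subtract $g_j$ from beam $j$ and apply Lemma 3 with $h=f-g_j$ and $\mathcal H_k=\mathcal G_k-g_j$. Put $g_{j-1}=g_j+\hat h$. Each $g_j$ has countably many possible values, so all the choices involved are measurable.

Translation changes neither the pseudo-dimensions nor the approximation errors. Given the earlier outcomes, therefore,

$$\mathrm E\|f-g_{j-1}\|^2\le\tfrac14\|f-g_j\|^2+A2^{j+1}\mathcal R(f,\epsilon).$$

Set $\hat f=g_0$. Iterating,

$$\mathrm E(\|\hat f-f\|^2\mid N_0)\le4^{-J}\|f\|^2+A\,\mathcal R(f,\epsilon)\sum_{j\ge1}4^{1-j}2^{j+1}.$$

The series converges, and (6.6) completes the proof. □

### 6.3. Proofs of the corollaries

***Corollary 1.*** Suppose that a class shatters the points $x_1<\cdots<x_n$. The two alternating patterns give two members whose difference alternates strictly in sign at these points. For piecewise polynomials, the difference has fewer than $2k$ pieces, and each piece contains at most $s$ of the points. So $n\le2sk$. For rational functions, the numerator of the difference has degree at most $2k$, so $n\le2k+1\le3k$.

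Since $e_k$ is non-increasing and $mp<1$, every $f\in A^m_p(C)$ has $e_k(f)\le Ck^{-m}$. Taking $k=\lceil(C/\epsilon)^p\rceil$ in (2.3) gives the upper bound.

For the same $k$, the class $\mathcal G_k$ contains a linear space of dimension $k$, of step functions or of polynomials. Choose $k$ orthogonal functions of norm $c\epsilon$ in that space. Every subset sum $f$ has $e_j(f)\le c\epsilon\sqrt k$ for $j<k$, and $e_j(f)=0$ for $j\ge k$. Hence

$$\sum_j\{j^me_j(f)\}^p/j\le(c\epsilon)^pk/(mp)\le C^p$$

for a small $c=c(m)\le1$. Lemma 1 gives the lower bound. □

***Corollary 2.*** Compute $\hat f$ from half of the beam. Subtract it from the other half and count photons. Given $\hat f$, the count $N$ is Poisson with mean $\lambda=\|f-\hat f\|^2/8\epsilon^2$. Take the ball with centre $\hat f$ and squared radius $8\epsilon^2\{2N+8\log(1/\gamma)\}$.

The ball misses $f$ only if $\lambda>8\log(1/\gamma)$ and $N<\lambda/2$. This has conditional probability at most $\mathrm e^{-\lambda/8}\le\gamma$. The bound on the expected squared radius follows from Theorem 3. □

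***Corollary 3.*** Average the pure state $\Omega(\sqrt{n/2}\,\mathrm e^{\mathrm i\varphi}\psi)$ over a uniform phase $\varphi$. The cross terms between different photon numbers vanish. What remains is the mixture of the states $\psi^{\otimes N}$ with $N\sim\text{Poisson}(n/2)$. This mixture can be prepared from $n$ copies, except on the event $N>n$, which has probability at most $2/n$.

Apply the measurement of Theorem 3, with $\epsilon^2=1/2n$, to the prepared state. For each phase the signal is $f=\mathrm e^{\mathrm i\varphi}\psi$, and $e_k(f)=e_k(\psi)$. Let $\hat\psi$ be a unit vector of which $\hat f$ is a multiple. Then

$$1-|\langle\hat\psi,\psi\rangle|^2=\operatorname{dist}(f,\mathbb C\hat\psi)^2\le\|\hat f-f\|^2.$$

The loss is at most one, so the exceptional event adds at most $2/n$ to the risk. □

## 7. Adaptation to unknown smoothness: pointwise risk

### 7.1. Proof of Theorem 4

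As in Lepskii's method, we examine differences of successive kernels. They need not be orthogonal, so we cannot count photons along each of them separately. We replace them by a decreasing sequence of quadratic forms, whose increments can be counted simultaneously.

Rescale so that $\|k_1\|=1$ and $8\epsilon^2=1$. For $j\ge0$, let $\kappa_j$ be the last kernel of norm at most $2^j$. For $j\ge1$, put $v_j=2^{-j}(\kappa_j-\kappa_{j-1})$, so that $\|v_j\|\le3/2$. Define

$$Q_j(f)=\inf_{g\in H}\Big\{\|f-g\|^2+\sum_{l\ge j}|\langle v_l,g\rangle|^2\Big\}.$$

This is the squared distance in $H\oplus\ell^2$ from $(f,0)$ to a fixed linear subspace. Hence $Q_j(f)=\langle f,B_jf\rangle$ for a positive operator $B_j$, and the definition shows that $I\ge B_1\ge B_2\ge\cdots$. Writing $\langle v_j,f\rangle=\langle v_j,f-g\rangle+\langle v_j,g\rangle$ and applying the Cauchy–Schwarz inequality gives

$$|\langle v_j,f\rangle|^2\le(1+\|v_j\|^2)\,Q_j(f)\le4Q_j(f). \tag{7.1}$$

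Split the beam in half. Apply [Q3] to the first half with $E_j=B_j-B_{j+1}$. The counts $N_j$ are independent Poisson variables with means $Q_j(f)-Q_{j+1}(f)$, and their sum is finite almost surely. Put

$$M_j=\sum_{l\ge j}N_l,\qquad\hat J=\max\{j\ge1:M_j\ge2\},$$

with $\hat J=0$ if the set is empty. Apply heterodyne detection to the second half, and set $\hat T=Y(\kappa_{\hat J})+\mathrm iY(\mathrm i\kappa_{\hat J})$. Given $\hat J$, this has mean $\langle\kappa_{\hat J},f\rangle$ and variance $\|\kappa_{\hat J}\|^2\le4^{\hat J}$.

Fix an index $i$ for which $\beta=\sup_{l\ge i}|\langle k_l,f\rangle-T|$ is finite. Let $J\ge0$ be the least integer with $2^J\ge\max(\beta,\|k_i\|)$. It suffices to bound the risk by $A4^J$.

For $j\ge J$ we have $|\langle\kappa_j,f\rangle-T|\le2^J$. Thus $|\langle v_j,f\rangle|\le2^{J-j+1}$ for $j>J$. Taking $g=f$ in the definition of $Q_j$ gives

$$Q_j(f)\le6\cdot4^{J-j},\qquad j>J. \tag{7.2}$$

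In particular $Q_j(f)\to0$, so $M_j$ is Poisson with mean $Q_j(f)$ for every $j$.

*Variance.* By (7.2), for $j>J$,

$$\mathrm P(\hat J\ge j)=\mathrm P(M_j\ge2)\le Q_j(f)^2/2\le18\cdot16^{J-j}.$$

Therefore $\mathrm E4^{\hat J}\le A4^J$.

*Bias.* The events $\{\hat J<j\}$ and $\{M_j\le1\}$ coincide. Hence

$$|\langle\kappa_{\hat J},f\rangle-T|\le2^J+\sum_{j=1}^J2^j|\langle v_j,f\rangle|\,1\{M_j\le1\}.$$

By (7.1), the $j$th summand has second moment at most

$$4^{j+1}\sup_{x\ge0}x(1+x)\mathrm e^{-x}\le4^{j+1}.$$

Minkowski's inequality bounds the root mean square of the left side by $5\cdot2^J$. Together with the variance bound, this proves (2.4). □

### 7.2. Proof of Corollary 4

Choose a bounded real kernel $K$, supported in $[-1/2,1/2]$, with integral one and with vanishing moments of orders $1,\ldots,\lceil\alpha_0\rceil$. Apply Theorem 4 to the kernels $2^jK(2^j\,\cdot)$, $j\ge0$.

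On $\Lambda(\alpha,C)$, Taylor's formula bounds the bias at all levels from $j$ onwards by $A(\alpha_0)C2^{-j\alpha}$. The variance term is $\|K\|^22^j\epsilon^2$. Put $h=(\epsilon/C)^{1/(\alpha+1/2)}\le1$ and choose $j$ with $1/h\le2^j<2/h$. This gives the upper bound.

For the lower bound, take a smooth $b\in\Lambda(\alpha,1)$ with compact support in $(-1/2,1/2)$, such that $\|b\|\le1$ and $b(0)>0$. The function $f=Ch^\alpha b(\cdot/h)$ belongs to $\Lambda(\alpha,C)$ and has norm at most $\epsilon$. Also $f(0)^2=b(0)^2C^{2(1-r)}\epsilon^{2r}$. Apply Lemma 1 to $f$ and $0$. □

## 8. Uniform risk

A single coherent state can be excluded without any risk of error. The proof of Theorem 5 rests on the fact that an interval of them cannot.

*One coordinate.* Let $a\ge1$ and $m=\lceil8a^2\rceil$, and put $a_i=ia/2m$ for $0\le i\le m$. Consider testing the amplitudes $\{a_0,\ldots,a_m\}\subset[0,a/2]$ against the amplitude $a$.

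The vector-valued function $\Psi(z)=\sum_nz^n\chi_n/\sqrt{n!}$ is entire, with $\|\Psi(z)\|=\mathrm e^{|z|^2/2}$. Let $c_i$ be the Lagrange weights for extrapolating from the nodes $a_i$ to $a$. Then

$$\sum_i|c_i|\le\sum_i\frac{(2m)^m}{i!\,(m-i)!}\le(4\mathrm e)^m.$$

Hermite's remainder formula on the circle $|z|=4a$ gives

$$\Big\|\Psi(a)-\sum_ic_i\Psi(a_i)\Big\|\le\tfrac43\,3^{-m-1}\mathrm e^{8a^2}\le\tfrac12.$$

Divide by $\mathrm e^{a^2/2}$. For every operator $0\le E\le I$ we obtain

$$\|E^{1/2}\Omega(a)\|\le\tfrac12+(4\mathrm e)^m\max_i\|E^{1/2}\Omega(a_i)\|.$$

So any test either errs with probability at least $(4\mathrm e)^{-2m}/16$ at some $a_i$, or errs with probability at least $7/16$ at $a$. Under the uniform prior on these $m+2$ amplitudes, its error probability is at least $\mathrm e^{-A_0a^2}$, where $A_0$ is absolute.

*Many coordinates.* Let $\varrho_0$ and $\varrho_1$ be the prior-weighted sums of the states in the two hypotheses. Put $Z=\varrho_0+(\varrho_1-\varrho_0)_+$, so that $Z\ge\varrho_0$ and $Z\ge\varrho_1$. The number $\operatorname{tr}Z$ is the success probability of the test that projects onto the positive part of $\varrho_1-\varrho_0$ (Helstrom 1976). Hence $\operatorname{tr}Z\le1-\mathrm e^{-A_0a^2}$.

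Give $n$ coordinates independent copies of this prior. Every product $\varrho_{s_1}\otimes\cdots\otimes\varrho_{s_n}$ is at most $Z^{\otimes n}$. So any joint measurement decides all $n$ tests correctly with probability at most $(\operatorname{tr}Z)^n$. If $a^2=(\log n)/A_0$, this is at most $1/\mathrm e$.

*Functions.* Take $n$ disjointly supported translates $b_i$ of $\sqrt n\,b(n\,\cdot)$, where $b$ is a fixed smooth bump of unit norm with $b(0)>0$. Let $f=2\epsilon\sum_iz_ib_i$, with the amplitudes $z_i$ drawn from the prior. Then $f\in\Lambda(\alpha,C)$ provided that $\epsilon an^{\alpha+1/2}\le c(\alpha,C)$. Choose the largest such $n$.

Decide test $i$ by comparing $\hat f$, at the centre of $b_i$, with the value that corresponds to $z_i=3a/4$. Any wrong decision forces

$$\|\hat f-f\|_\infty\ge\tfrac12\,b(0)\,\epsilon a\sqrt n\asymp\{\epsilon^2\log(1/\epsilon)\}^{r/2}.$$

This happens with probability at least $1-1/\mathrm e$, which proves Theorem 5. □

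## References

Alquier, P., Meziani, K. and Peyré, G. (2013) Adaptive estimation of the density matrix in quantum homodyne tomography with noisy data. arXiv:1301.7644.

Baraud, Y., Birgé, L. and Sart, M. (2017) A new method for estimation and model selection: ρ-estimation. *Invent. Math.*, **207**, 425–517.

Birgé, L. (1983) Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, **65**, 181–237.

Brown, L.D. and Low, M.G. (1996) A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.*, **24**, 2524–2535.

Butucea, C., Guţă, M. and Artiles, L. (2007) Minimax and adaptive estimation of the Wigner function in quantum homodyne tomography with noisy data. *Ann. Statist.*, **35**, 465–494.

Butucea, C., Guţă, M. and Nussbaum, M. (2018) Local asymptotic equivalence of pure states ensembles and quantum Gaussian white noise. *Ann. Statist.*, **46**, 3676–3706.

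Cai, T.T. and Low, M.G. (2005) On adaptive estimation of linear functionals. *Ann. Statist.*, **33**, 2311–2343.

Dolinar, S.J. (1973) An optimum receiver for the binary coherent state quantum channel. *MIT Res. Lab. Electron. Quart. Progr. Rep.*, **111**, 115–120.

Donoho, D.L. and Johnstone, I.M. (1994) Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, **81**, 425–455.

Donoho, D.L. and Johnstone, I.M. (1996) Neo-classical minimax problems, thresholding and adaptive function estimation. *Bernoulli*, **2**, 39–62.

Gao, C., Han, F. and Zhang, C.-H. (2020) On estimation of isotonic piecewise constant signals. *Ann. Statist.*, **48**, 629–654.

Girotti, F., Godley, A. and Guţă, M. (2024) Optimal estimation of pure states with displaced-null measurements. *J. Phys. A*, **57**, 245304.

Haussler, D. (1995) Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A*, **69**, 217–232.

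Helstrom, C.W. (1976) *Quantum Detection and Estimation Theory*. New York: Academic Press.

Kennedy, R.S. (1973) A near-optimum receiver for the binary coherent state quantum channel. *MIT Res. Lab. Electron. Quart. Progr. Rep.*, **108**, 219–225.

Klemelä, J. and Tsybakov, A.B. (2001) Sharp adaptive estimation of linear functionals. *Ann. Statist.*, **29**, 1567–1600.

Lahiry, S. and Nussbaum, M. (2022) Minimax nonparametric estimation of pure quantum states. *Ann. Statist.*, **50**, 430–459.

Lepski, O.V. and Spokoiny, V.G. (1997) Optimal pointwise adaptive methods in nonparametric estimation. *Ann. Statist.*, **25**, 2512–2546.

Lepskii, O.V. (1991) On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, **35**, 454–466.

Parthasarathy, K.R. (1992) *An Introduction to Quantum Stochastic Calculus*. Basel: Birkhäuser.

Pierce, J.R. (1978) Optical channels: practical limits with photon counting. *IEEE Trans. Commun.*, **26**, 1819–1821.

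Stone, C.J. (1982) Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, **10**, 1040–1053.

Tsang, M., Nair, R. and Lu, X.-M. (2016) Quantum theory of superresolution for two incoherent optical point sources. *Phys. Rev. X*, **6**, 031033.

van der Vaart, A.W. and Wellner, J.A. (1996) *Weak Convergence and Empirical Processes*. New York: Springer.

Yatracos, Y.G. (1985) Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, **13**, 768–774.

## Appendix

*Proof of Lemma 1*

The total variation distance between the outcome laws of a measurement is at most the trace distance between the states. Since $|\langle\Omega(u),\Omega(v)\rangle|^2=\mathrm e^{-\|u-v\|^2}$, the trace distance for the signals $f$ and $g$ is

$$\{1-\mathrm e^{-\|f-g\|^2/4\epsilon^2}\}^{1/2}\le\|f-g\|/2\epsilon\le1/2.$$

The minimum of the two laws therefore has mass at least $1/2$. Integrating the inequality

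$$|\hat T-T(f)|^2+|\hat T-T(g)|^2\ge|T(f)-T(g)|^2/2$$

against this minimum gives the first assertion.

For the second, put the uniform prior on the subset sums. Apply the first assertion to the coordinate along $u_i$, on each edge parallel to $u_i$, and sum over $i$. □

*Proof of Lemma 2*

Let $v_0$ be a point of $\mathcal N$ nearest to $h$, and put

$$X=\max_{v\in\mathcal N}\{2sW(v-v_0)-\tfrac14\|v-v_0\|^2\}.$$

The Gaussian moment generating function gives $\mathrm E\exp(X/8s^2)\le|\mathcal N|$. Hence $\mathrm EX\le8s^2\log|\mathcal N|$. By the definition of $\hat h$,

$$\|\hat h-h\|^2\le\|v_0-h\|^2+\tfrac14\|\hat h-v_0\|^2+X\le\tfrac32\|v_0-h\|^2+\tfrac12\|\hat h-h\|^2+X.$$

Rearranging and taking expectations proves the lemma. □
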